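# Downlink Scheduling over Markovian Fading Channels with Limited Scheduler Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station serves at most a fraction α of N users in each slot. The channels are independent, positively correlated ON/OFF Markov chains with known, heterogeneous statistics, and are observed only through immediate ARQ feedback. Ouyang, Eryilmaz and Shroff showed, for two classes and under a recurrence assumption, that Whittle's Index Policy is optimal as N→∞ even when beliefs are truncated to a large finite set. We ask how far the scheduler's state can be reduced. Our lower bounds hold for every N and every scheduler that carries NB bits between slots, however it encodes them.

We obtain three results in the many-user limit. (1) If almost no user is tied between two optimal probing periods, the least B that permits asymptotic optimality is an explicit entropy. This covers every α when the channel parameters have a density. (2) For every population, tied or not, an explicit formula gives the memory needed for a fraction 1−ε of the optimal throughput, within 2 log log(1/ε)+O(1) bits per user. (3) In the worst case over channel statistics and α, this memory is (1/3)log₂(1/ε)+O(1) bits per user. About four bits per user always suffice for 99.7% of the optimum. In contrast, every fixed truncation with symmetric tie-breaking loses at least 22% on some system.

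## I. Introduction

When fading is correlated in time, past ACKs and NACKs predict which users are worth serving. A scheduler can use this information only to the extent that it stores it. This paper measures the necessary storage in bits.

The scheduling problem is a restless bandit [2]. Its relaxation and its Whittle indices were obtained by Liu and Zhao [3] and by Guha, Munagala and Shi [4]. Ouyang, Eryilmaz and Shroff [1] analyzed the index policy for two classes of channels. Their scheduler forgets an observation after τ slots, and so keeps 2τ+1 states per user. They proved local asymptotic optimality for large τ, and global asymptotic optimality under a recurrence assumption. Later work gave convergence rates [5] and policies that need no attractor condition [6], [7]. These results show that particular state descriptions suffice, but not how small a description can be. The truncation guarantee recorded in [8, Lemma 2], for example, needs τ to exceed a level that depends on the channels.

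Memory lower bounds are known for load balancing [9] and for queueing networks observed through noise [10]. Kutay, Eryilmaz and Shroff [11] study the limits and design of finite-memory controllers for general POMDPs. For prediction without control, the entropy of a minimal predictive state is the statistical complexity of [12], which is the conceptual precursor of our first result. To our knowledge, the per-user memory requirement of the present problem had not been determined.

The difficulty is that a scheduler need not keep a separate record for each user. It may compress all records jointly and lossily, and may use one user's future feedback to decode another user's record. We handle this with an inequality that reveals the channels in the order in which the scheduler next visits them. It reduces the converse to a single-user problem. Our contributions are as follows.

- In Section V we find the exact memory threshold for asymptotic optimality when there are no ties. With finitely many classes, some class is tied for all but countably many α. In that case we give only upper and lower bounds on the zero-loss threshold.
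- In Section VI-A we determine the memory needed for every loss ε>0, for every population and every α, up to 2 log log(1/ε)+O(1) bits per user. This includes all the two-class systems of [1].
- In Section VI-B we show that the worst-case requirement is (1/3)log₂(1/ε)+O(1). Thus the worst-case relative loss with B bits per user is of order $8^{-B}$.

## II. System Model and Problem Formulation

### A. Downlink Channel Model

User $i$ has a stationary Markov channel $C_i[t]\in\{0,1\}$, $t\in\mathbb Z$, with parameter $\theta_i=(p_i,r_i)$, where $0<r_i<p_i<1$. Here $p_i$ and $r_i$ are the probabilities of ON after an ON slot and after an OFF slot. Given the parameters, the channels are independent. For one user, write

$$q=1-p,\qquad \lambda=p-r,\qquad b=\frac{r}{1-\lambda},\qquad b_l=b(1-\lambda^l),\qquad b'_l=b+(1-b)\lambda^l .$$

The probability of ON is $b_l$ at $l$ slots after an OFF slot, and $b'_l\le p$ at $l$ slots after an ON slot. The sequence $b_l$ is increasing and concave, with $b_0=0$ and $b_{l+1}-b_l=r\lambda^l$.

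The parameters $\theta_i$ are independent, possibly deterministic, and the average of their laws is a fixed measure $\mu$. This covers classes of fixed proportions, as in [1], and also i.i.d. parameters. The scheduler knows the parameters, and throughput is averaged over them. Logarithms are to base 2.

### B. Scheduling Model with Finite Memory

A scheduler with $B$ bits per user has a memory $M[t]$ that takes at most $2^{NB}$ values. From $M[t]$ it selects at most $\alpha N$ users, where $0<\alpha<1$. We write $a_i[t]=1$ if user $i$ is selected. Each selected user reports $C_i[t]$ by an ACK or a NACK, and $M[t+1]$ is computed from $M[t]$ and these reports.

Both maps may depend arbitrarily on $t$, on the parameters, and on a random seed independent of the channels. Only storage that depends on feedback is counted.

### C. The Memory–Throughput Problem

Let $R^N(B)$ be the supremum, over these schedulers, of

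$$\liminf_{T\to\infty}\frac1{NT}\,E\sum_{t<T}\sum_{i=1}^N a_i[t]C_i[t].$$

Let $R^*$ be the per-user value of the relaxed problem, defined below. It bounds the throughput of every scheduler, and by Proposition 3 it is the many-user optimum with unlimited memory. For $0\le\varepsilon<1$, we study

$$B(\varepsilon)=\inf\Big\{B:\ \liminf_{N\to\infty}R^N(B)\ge(1-\varepsilon)R^*\Big\}.$$

## III. Upper Bound on Achievable Throughput

### A. The Relaxed Problem

The rule with *period* $l$ serves a user one slot after an ACK and $l$ slots after a NACK. By [4, Lemma 2.5], its throughput and service rate are

$$R_l=\frac{b_l}{b_l+lq},\qquad A_l=\frac{b_l+q}{b_l+lq}.$$

Period $\infty$ means never serving, with $R_\infty=A_\infty=0$. The Whittle index of belief $b_l$ is [1], [3]

$$W_l=\frac{b_l-lr\lambda^l}{b_l-lr\lambda^l+r\lambda^l+q}.$$

For a price $\omega\in[0,1]$, put

$$g=g(\theta,\omega)=\max_{1\le l\le\infty}(R_l-\omega A_l),\qquad h=h(\theta,\omega)=\min\{l:W_l\ge\omega\},$$

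with $\min\emptyset=\infty$. A user is *tied* if $h<\infty$ and $W_h=\omega$. The next lemma restates the known solution of the relaxed problem for a general $\mu$.

**Lemma 1.** *(i) The maximum defining $g$ is attained at $h$. If $h<\infty$, then $g>0$, and the maximizer is unique except that $h+1$ is also a maximizer for a tied user.*

*(ii) There are $\omega^*\in(0,1)$ and $\rho\in[0,1]$ for which the following assignment has mean service rate $\alpha$. Each user gets period $h=h(\theta,\omega^*)$, except that a tied user gets $h+1$ with probability $\rho$.*

**Proof:** See Appendix A. ∎

Let $R^*=\omega^*\alpha+\int g(\theta,\omega^*)\,d\mu$ be the throughput of this assignment, and define

$$G(\omega)=\omega\alpha+\int g(\theta,\omega)\,d\mu-R^* .$$

This function is convex, continuous and nonnegative, and $G(\omega^*)=0$.

### B. The Cost of Deviating

A *single-user policy* acts on the user's own past feedback and on an independent seed. Every scheduler induces such a policy for each user, with the other channels as part of the seed.

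Fix $\theta$ and $\omega$. Put $V=(1-\omega-g)/q\ge0$ and

$$\sigma_0(l)=\omega+gl-Vb_l=\frac{b_l+lq}{q}\,(g-R_l+\omega A_l)\ge0,\tag{1}$$

$$\sigma_1(l)=g(l-1)+V(p-b'_l)\ge g(l-1).$$

These are the slacks in the dual program of [4].

A *gap* is the interval between two consecutive services in $[0,T)$. It is an ACK gap or a NACK gap according to the outcome at its start. A gap of length $l$ has slack $\sigma_1(l)$ in the first case and $\sigma_0(l)$ in the second. Let $Y$ be $T$ minus the total length of the gaps, and define

$$\Gamma_T=E\big[\text{total slack of the gaps}+gY\big].$$

**Lemma 2.** *Every single-user policy satisfies*

$$\Big|\,gT-E\sum_{t<T}a[t](C[t]-\omega)-\Gamma_T\Big|\le1+V .$$

**Proof:** Consider a gap of length $l$ whose outcomes at the start and end are $c$ and $c'$. Given everything known when the second service is chosen, $c'$ has mean $b_l$ if $c=0$ and $b'_l$ if $c=1$. Hence $\omega+gl-c-V(c'-c)$ has conditional mean $\sigma_c(l)$. Sum over the gaps. The terms in $V$ telescope, and the last service contributes an error of at most 1. ∎

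### C. Upper Bound with Limited Memory

The *countdown* of user $i$ is

$$D_i[t]=\min\{d\ge0:a_i[t+d]=1\}\in\{0,1,\dots,\infty\}.$$

It may depend on future feedback from other users. A *test* is a function $\varphi(d,C)$ of a countdown value and an entire channel trajectory. It must be bounded above and away from zero, and satisfy $E\,\varphi(d,C)\le1$ for every fixed $d$.

**Lemma 3.** *Fix the parameters. For every scheduler with $B$ bits per user, every slot $t$ and all tests $\varphi_1,\dots,\varphi_N$,*

$$\sum_{i=1}^N E\log\varphi_i(D_i[t],C_i)\le NB .$$

**Proof:** Condition on the seed. Start the scheduler in slot $t$ from a fixed memory state $x$, and let $D_i^x$ be the resulting countdowns. We claim that for any set $\mathcal S$ of users, and any fixed trajectories of the users outside $\mathcal S$,

$$E\prod_{i\in\mathcal S}\varphi_i(D_i^x,C_i)\le1 .$$

The run is deterministic until a user in $\mathcal S$ is first served. So there are a deterministic $j\in\mathcal S$ and a deterministic $d$, possibly infinite, with $D_j^x=d$. Condition on $C_j$ and apply induction to $\mathcal S\setminus\{j\}$. The expectation is then at most $E\varphi_j(d,C_j)\le1$, which proves the claim.

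The actual run from slot $t$ is the run with $x=M[t]$. Therefore

$$E\prod_i\varphi_i(D_i[t],C_i)\le\sum_xE\prod_i\varphi_i(D_i^x,C_i)\le2^{NB}.$$

Jensen's inequality completes the proof. ∎

Let $\eta>0$. Call a function $f(\theta)$, bounded below, *$(\omega,\eta)$-certified* if the following holds. There are tests $\varphi_t$, depending on $\theta$ but with a common positive lower bound, and constants $c(\theta)$, such that every single-user policy satisfies

$$\sum_{t<T}E\log\varphi_t(D[t],C)\ge Tf(\theta)-\Gamma_T/\eta-c(\theta)\quad\text{for all }T.\tag{2}$$

**Lemma 4.** *If $f$ is $(\omega,\eta)$-certified, then for every $N$ and $B$,*

$$R^N(B)\le R^*+G(\omega)-\eta\Big(\int f\,d\mu-B\Big).$$

**Proof:** By Lemma 2 and (2),

$$\frac1TE\sum_{t<T}\big[a[t](C[t]-\omega)-\eta\log\varphi_t\big]\le g-\eta f+\frac{1+V+\eta c(\theta)}{T}.$$

The left side is also bounded above by a constant independent of $\theta$. Average over users, and apply Lemma 3 and the service constraint. Then let $T\to\infty$, using the reverse Fatou lemma. ∎

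## IV. Timer Policy Description

### A. Timer Rules

A *timer rule* is specified by a periodic, positive integer function $y(t)$. The user requests service in slot 0. After an ACK in slot $t$ it next requests in slot $t+1$, and after a NACK in slot $t+y(t)$. Its countdown is its entire state.

A *code* for the rule is a periodic sequence of distributions $\nu_t$ that are positive on the possible values of $D[t]$. The *code rate* is the long-run mean of the code length $-\log\nu_t(D[t])$. Long-run means exist because the clock phase, countdown and channel form a finite Markov chain. We also allow the *null rule*, which never requests service and has code rate zero.

**Lemma 5.** *Assign each user a rule and a code, independently, with a law that depends only on its parameter. Suppose the population means of service rate, throughput and code rate are $\bar A\le\alpha$, $\bar R$ and $\bar H$. Then $\liminf_NR^N(B)\ge\bar R$ for every $B>\bar H$.*

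**Proof:** See Appendix B. The idea of following independent virtual users appears in [6]. The idea of leaving slack in the budget and giving up overloaded slots appears in [8]. ∎

### B. Comparison with the Truncated State Space

In the truncated policy of [1], a user that has not been served in the last $\tau$ slots is *forgotten* and is given belief $b$. Call the tie-breaking *symmetric* if the forgotten users that are served are chosen uniformly at random among all forgotten users.

**Lemma 6.** *For every $\tau$ there is a single-class system in which the truncated Whittle's Index Policy with symmetric tie-breaking earns at most $0.78R^*$ per user, for every $N$.*

**Proof:** See Appendix C. ∎

This is consistent with [1], where $\tau$ is chosen after the channel statistics. It shows that no truncation level is near-optimal for all systems. Proposition 3 will show that a fixed memory size can be.

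## V. Memory Needed for Asymptotic Optimality

Under the rule with period $h$, the countdown is 0 in a fraction $A_h$ of the slots. In the remaining slots it is uniform on $\{1,\dots,h-1\}$. For $h=h(\theta,\omega^*)$, its entropy is

$$H(\theta)=A_h\log\frac1{A_h}+(1-A_h)\log\frac{h-1}{1-A_h},$$

with $H(\theta)=0$ if $h\in\{1,\infty\}$. Let $\mathcal T$ be the set of parameters that are tied at $\omega^*$.

**Proposition 1.** *If $\mu(\mathcal T)=0$, then*

$$B(0)=\int H(\theta)\,d\mu .$$

*In general, with $H_0=\int_{\mathcal T^c}H\,d\mu$,*

$$H_0\le B(0)\le H_0+\int_{\mathcal T}\log(h+1)\,d\mu,$$

*and $\sup_NR^N(B)<R^*$ for every $B<H_0$.*

**Proof Outline:** The upper bound follows by compressing the countdowns of the optimal relaxed assignment. For the lower bound, observe that a long ON run erases the effect of earlier decisions. The optimal countdown is therefore a function of the channel trajectory alone. A nearly optimal scheduler must reproduce this function most of the time, and Lemma 3 charges it the entropy. Details are in Appendix D. ∎

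**Remarks:**

1) If $\mu$ has a density, then $\mu(\mathcal T)=0$ for every $\alpha$, because each $W_l$ is a nonconstant rational function of $(p,r)$.

2) With finitely many classes, the uncertainty comes only from tied classes. A tied class of proportion $\gamma$ contributes at most $\gamma\log(h+1)$ to the difference between the bounds.

## VI. Memory Needed for Near-Optimality

### A. The Trade-off for Every System

Fix $\theta$ and $\omega$ with $g>0$, and a loss allowance $\delta>0$. Extend $\sigma_0$ to $[1,\infty)$ by linear interpolation. It is convex and vanishes at $h$. Define the *timing tolerance*

$$v=\max\{|y-h|:\ y\ge1,\ \sigma_0(y)\le\delta h\},$$

and put

$$S=\frac{b_h}{r}\,\min\Big\{1,\frac{b_h}{v}\Big\},\qquad I(\theta,\omega,\delta)=(1-R_h)\log^+S .$$

Set $I=0$ when $g=0$. Since $\sigma_0(h+y)\le gy$ for $y\ge0$, and since convexity gives $v(\delta/4)\ge v(\delta)/4$, we have

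$$v\ge\delta h/g,\qquad I(\theta,\omega,\delta/4)\le I(\theta,\omega,\delta)+2.\tag{3}$$

To interpret $I$, call a maximal run of NACK gaps a *search*. A user spends a fraction $1-R_h$ of its time in searches. The quantity $b_h/r=\sum_{j<h}\lambda^j$ is roughly the smaller of the period and the correlation time, and it measures the uncertainty in the phase at which a search starts. A search has about $1/b_h$ probes, and each can be moved by $v$ slots on average within the allowance. So about $S$ phases must be kept distinct.

For $0<\varepsilon<1$, define

$$J(\varepsilon)=\sup\Big\{\int I(\theta,\omega,\varepsilon R^*)\,d\mu:\ \omega\in[0,1],\ G(\omega)\le\varepsilon R^*\Big\}.$$

**Lemma 7.** *For every $\omega$ and $\delta$, the function $I(\theta,\omega,\delta)-23$ is $(\omega,\delta/20)$-certified.*

**Proof:** See Appendix E. ∎

**Lemma 8.** *For every $\theta,\omega,\delta$ there are a rule and a code whose throughput $R'$, service rate $A'$ and code rate $H'$ satisfy*

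$$R'-\omega A'\ge g-2\delta,\qquad H'\le I(\theta,\omega,\delta)+2\log\log(2+2R'/\delta)+O(1).$$

*The implied constant is absolute.*

**Proof:** See Appendix F. ∎

**Proposition 2.** *There is an absolute constant $c_0$ such that, for every $\mu$, $\alpha$ and $0<\varepsilon<1$,*

$$J(\varepsilon)-c_0\le B(\varepsilon)\le J(\varepsilon)+2\log\log(4/\varepsilon)+c_0 .$$

**Proof:** Put $\delta=\varepsilon R^*$. If $G(\omega)\le\delta$, Lemmas 4 and 7 give

$$R^N(B)\le R^*+\delta-\frac{\delta}{20}\Big(\int I\,d\mu-23-B\Big).$$

The right side is less than $R^*-\delta$ when $B<\int I\,d\mu-63$. This proves the lower bound.

For the upper bound, let $[\omega_-,\omega_+]=\{\omega:G(\omega)\le\delta\}$. At each price in this interval, give every user the rule of Lemma 8 with allowance $\delta/4$. At price 0 use constant service, and at price 1 use the null rule. By Lemmas 8 and 2, the population means satisfy

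$$R^*+G(\omega)-\tfrac\delta2+\omega\big(\bar A(\omega)-\alpha\big)\le\bar R(\omega)\le R^*+\omega^*\big(\bar A(\omega)-\alpha\big).\tag{4}$$

Either $\omega_-=0$ or $G(\omega_-)=\delta$. In both cases $\bar A(\omega_-)\ge\alpha$, using (4) in the second. Likewise $\bar A(\omega_+)\le\alpha$. Bisection therefore gives prices $\omega',\omega''$ in the interval with

$$|\omega'-\omega''|\le\delta/2,\qquad \bar A(\omega')\ge\alpha\ge\bar A(\omega'').$$

Let each user choose independently between its two rules, with probabilities that make the mean service rate $\alpha$. By (4), the mean throughput lies in $[R^*-\delta,R^*]$. By (3) and Jensen's inequality, the mean code rate is at most $J(\varepsilon)+2\log\log(2+8/\varepsilon)+O(1)$. Lemma 5 completes the proof. ∎

**Remark:** The construction uses separate timers and lossless compression. No joint encoding of the users can improve on it by more than $2\log\log(4/\varepsilon)+O(1)$ bits per user.

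### B. The Worst Case

Over all systems, the doubly logarithmic gap can be removed.

**Proposition 3.** *(i) For every $\mu$, $\alpha$ and integer $K\ge2$,*

$$B(\varepsilon_K)\le\log(K+2),\qquad\text{where }\varepsilon_K=\Big(1+\tbinom{K+1}{3}\Big)^{-1}.$$

*Consequently $B(\varepsilon)\le\frac13\log(1/\varepsilon)+2$ for all $0<\varepsilon<1$.*

*(ii) There is an absolute constant $c_1$ such that, for every $0<\varepsilon<1$, some single-class system has $B(\varepsilon)\ge\frac13\log(1/\varepsilon)-c_1$. The same holds for some two-class population on an interval of values of $\alpha$.*

**Proof Outline:** Allow only $K$ probing phases in each period of length $h>K$. Only the first gap of a search needs rounding, by about $h/K$ slots. The slack is quadratic in this displacement, and the relative loss is $O(1/(hK^2))=O(K^{-3})$. Conversely, consider a channel whose ON runs last about $h$ slots and whose OFF runs last about $h^2$ slots. At $\varepsilon=h^{-3}$, it has $S$ of order $h$. Details are in Appendix G. ∎

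## VII. Numerical Results

The table evaluates Proposition 3(i). As $N\to\infty$, each guarantee holds for every population, every $\alpha$, and every $B$ above the listed value.

| Bits per user | 3 | 4 | 5 | 8 |
|---|---|---|---|---|
| Relative loss at most | 1/36 | 1/456 | 1/4496 | $3.7\times10^{-7}$ |

For Proposition 1, take the population of [1, Section VII-A], with proportions $(0.45,0.55)$ and parameters $(0.9,0.45)$ and $(0.8,0.3)$. At price $0.7$, the periods are 2 and 5, neither class is tied, and the service rates are about $0.883$ and $0.494$. Let $\alpha\approx0.669$ be the weighted mean of these rates. Then $B(0)\approx1.34$ bits per user. Storing beliefs truncated at $\tau=5$ takes $\log11\approx3.46$ bits per user.

## VIII. Conclusion

We determined the memory needed for asymptotically optimal scheduling over independent, positively correlated ON/OFF channels when there are no ties. For every positive loss, we determined it for all systems up to a doubly logarithmic term, and in the worst case up to a constant. We did not optimize the absolute constants. Two questions remain open: the exact zero-loss threshold when a class is tied, and whether the doubly logarithmic term in Proposition 2 is needed.

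## Appendix A: Proof of Lemma 1

(i) Put $x_l=b_l-lr\lambda^l$. It is positive and strictly increasing, by strict concavity of $b_l$. Since $r\lambda^l$ decreases, $W_l$ is strictly increasing in $(0,1)$. With $n_l=b_l+lq$, direct calculation gives

$$R_l-R_{l+1}=\frac{qx_l}{n_ln_{l+1}},\qquad A_l-A_{l+1}=\frac{q(x_l+r\lambda^l+q)}{n_ln_{l+1}}.$$

Hence $(R_l-\omega A_l)-(R_{l+1}-\omega A_{l+1})$ has the sign of $W_l-\omega$. Since $R_l-\omega A_l\to0$, part (i) follows.

(ii) The function $a(\omega)=\int A_{h(\theta,\omega)}\,d\mu$ is nonincreasing and left-continuous, with $a(0+)=1$ and $a(1)=0$. Its right limit is obtained by giving tied users period $h+1$. Take $\omega^*$ with $a(\omega^*+)\le\alpha\le a(\omega^*)$, and choose $\rho$ by interpolation. ∎

## Appendix B: Proof of Lemma 5

Fix $\xi\in(0,1)$ and $B'\in(\bar H,B)$. Replace each rule by the null rule independently with probability $\xi$. Do the same whenever its largest code length exceeds a large constant. The mean service rate is now below $\alpha$, code lengths are uniformly bounded, and the mean throughput is at least $\bar R-2\xi$.

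Give each user an independent uniform offset modulo $F$. Restart its rule and its local clock every $F$ slots, at that offset. In the *ideal system*, every request is granted.

In any slot of the ideal system the users are independent. By stationarity, a user's expected request, success and code length are the averages over the first $F$ slots of its rule. By bounded convergence, we can fix $F$ so that the three population means are below $\alpha$, above $\bar R-3\xi$ and below $B'$, respectively.

Call a slot *bad* if the ideal system has more than $\alpha N$ requests or a total code length above $NB'$. By Chebyshev's inequality, each slot is bad with probability $O(1/N)$, uniformly in time.

In the real system, users start asleep and wake at their restart times. If the awake users would exceed either limit in the coming slot, the scheduler declares an *outage*. It serves nobody, and all users sleep until their next restart. Otherwise it grants all requests of awake users.

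An awake user has its ideal countdown, so outages occur only in bad slots. Each outage affects each user for at most $F$ slots. The per-user throughput loss is therefore $O(F/N)$.

The time since the last outage, capped at $F$, determines the awake set. Every admissible countdown vector of this set has probability at least $2^{-NB'}$ under the product of the codes, so there are at most $2^{NB'}$ such vectors. Thus $(F+1)2^{NB'}$ memory states suffice, which is at most $2^{NB}$ for large $N$. Let $\xi\to0$. ∎

## Appendix C: Proof of Lemma 6

Fix $\tau$. Take $\lambda=1-2/h$, $b=h^{-2}$ and $\alpha=A_h$, and let $h\to\infty$. Then

$$q\sim2/h,\qquad r=2b/h,\qquad \alpha\sim1/h,\qquad R^*=R_h\sim b(1-e^{-2})/2 .$$

After slot $\tau$, at least $(1-\alpha\tau)N\ge\alpha N$ users are forgotten. Each is served with conditional probability at most $\chi=\alpha/(1-\alpha\tau)$. A remembered user whose last report was a NACK has a lower index than the forgotten users, and is not served.

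Let $y_t$ be the expected fraction of users that are ON in slot $t$, are remembered, and last reported an ACK. The per-user throughput in slot $t$ is at most $x_t=y_t+\chi(b-y_t)$. Splitting according to the channel state in slot $t$ gives $y_{t+1}\le px_t+r\alpha\tau$. Hence

$$\limsup_t x_t\le\frac{\chi b+r\alpha\tau}{q+\chi p}\sim\frac b3 .$$

The ratio of this bound to $R^*$ tends to $2/(3(1-e^{-2}))<0.772$. ∎

## Appendix D: Proof of Proposition 1

**Upper bound.** Use the assignment of Lemma 1(ii), and code each countdown by its stationary law. An untied user has code rate $H(\theta)$, and a tied user has code rate at most $\log(h+1)$. Apply Lemma 5.

**Lower bound.** Take $\omega=\omega^*$ and an untied $\theta$ with $2\le h<\infty$. Under the rule with period $h$, the countdown obeys

$$D[t+1]=\begin{cases}D[t]-1,&D[t]>0,\\(h-1)(1-C[t]),&D[t]=0.\end{cases}\tag{5}$$

After $h$ consecutive ON slots, every solution with values in $\{0,\dots,h-1\}$ equals 0. So (5) almost surely has a unique such solution $D^*[t]$ on $\mathbb Z$, and it is a function of the channel. Its law $\nu$ has entropy $H(\theta)$.

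Call a gap *regular* if it is an ACK gap of length 1 or a NACK gap of length $h$. Every other gap has positive slack, and $\sigma_c(l)/l\to g>0$. So there is $\kappa\in(0,g]$ such that every irregular gap of length $l$ has slack at least $\kappa l$.

Call a slot regular if it lies in $[s,s')$ for a regular gap from $s$ to $s'$. The expected number of irregular slots in $[0,T)$ is at most $\Gamma_T/\kappa$. In a regular slot, the actual countdown is below $h$ and obeys (5).

Let $\pi_L$ be the probability that $L$ consecutive slots contain no $h$ consecutive ON slots, so that $\pi_L\to0$. If the $L$ slots before $t$ are regular and contain such a run, then $D[t]=D^*[t]$. Therefore

$$\sum_{t<T}P(D[t]\ne D^*[t])\le L+T\pi_L+L\Gamma_T/\kappa.\tag{6}$$

For $0<\xi<1/2$, use the test

$$\varphi_t(d,C)=\xi+(1-\xi)\frac{\mathbf 1\{d=D^*[t]\}}{\nu(D^*[t])}.$$

With $c=\log\big(1/(\xi\min_{d<h}\nu(d))\big)$, it satisfies

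$$E\log\varphi_t(D[t],C)\ge H(\theta)-2\xi-c\,P(D[t]\ne D^*[t]).$$

Choose $L$ with $c\pi_L\le\xi$. By (6), inequality (2) holds with $f=H(\theta)-3\xi$ whenever $\eta\le\kappa/(cL)$.

Given $\eta$, use this test for the parameters that meet this condition. For all others use $\varphi_t\equiv1$ and $f=0$. Monotone convergence gives $\liminf_{\eta\downarrow0}\int f\,d\mu\ge H_0-3\xi$. If $B<H_0$, we can thus choose $\xi$ and $\eta$ with $\int f\,d\mu>B$. Lemma 4 then gives $\sup_NR^N(B)<R^*$. ∎

## Appendix E: Proof of Lemma 7

If $g=0$ or $S\le2$, use $\varphi_t\equiv1$. Otherwise put $\Delta=\max\{1,v/b_h\}$, so that $S=b_h/(r\Delta)$. Since $b_h/r\le h$, we have $v\le h/S<h/2$.

**The test.** Say that a *drop* occurs at $s$ if $C[s-1]=1$ and $C[s]=0$. Its probability is $bq=(1-b)r\le r$. Put $\varphi_t(\infty,C)=1/2$ and, for finite $d$,

$$\varphi_t(d,C)=\frac12+\frac S6\sum_{j\ge1}\sum_{z\in\mathbb Z}e^{-b_hj-|z|/\Delta}\,\mathbf 1\{\text{drop at }t+d-jh-z\}.$$

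The mean is at most $\frac12+\frac S6\cdot\frac1{b_h}\cdot3\Delta\cdot r=1$, so this is a test.

**Total deviation.** The *deviation* of a gap of length $l$ is $|l-h|$ for a NACK gap and $l-1$ for an ACK gap. Let $Z$ be the total deviation plus $Y$. Let $n$ be the number of NACK gaps, and put $T'=T+\Gamma_T/\delta$.

Convexity and the definition of $v$ give $|l-h|\le v+v\sigma_0(l)/(\delta h)$. For ACK gaps and for $Y$, use $1/g\le v/(\delta h)$ from (3). Together these give $EZ\le vEn+v\Gamma_T/(\delta h)$. Also $hn\le T+Z$ and $v<h/2$. Hence

$$EZ\le\frac{2v}{h}T',\qquad hEn\le2T'.\tag{7}$$

**Time spent in searches.** Let $X$ be the total length of the NACK gaps, and $n'$ the number of ACK gaps. Then $T\le X+n'+Z$.

An ACK gap ends in a NACK with conditional probability at least $q$. A NACK gap of length $l$ ends in an ACK with conditional probability $b_l\le(b_h/h)(l+|l-h|)$. The numbers of these two kinds of transition differ by at most one, so $qEn'\le(b_h/h)E(X+Z)+1$. Since $1+b_h/(hq)=1/(1-R_h)$,

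$$EX\ge(1-R_h)T-EZ-1/q.$$

Call a NACK gap *long* if $l\ge h/2$. It ends in an ACK with conditional probability at least $b_h/2$. So, from any history, the expected number of further long gaps up to the next ACK is at most $2/b_h$.

In each long gap $(s,s']$ that is preceded by some ACK, *mark* $\min\{l,h\}$ slots. Apart from long gaps before the first ACK, each NACK gap has no more unmarked slots than its deviation. Thus

$$E[\text{number of marked slots}]\ge(1-R_h)T-2EZ-1/q-2h/b_h.\tag{8}$$

**Value of the test.** Let $t$ be marked, and let $s_0$ be the last ACK before $t$. Let $s_1<\dots<s_j$ be the subsequent NACKs before $t$, and put $s_{j+1}=t+D[t]$. There is a drop at some $s\in(s_0,s_1]$. Then $t+D[t]=s+jh+z$, where $|z|$ is at most the total deviation of the gaps between $s_0$ and $s_{j+1}$. Hence

$$\log\varphi_t(D[t],C)\ge\log(S/6)-(b_hj+|z|/\Delta)\log e.$$

Give each gap a *charge* equal to its deviation divided by $\Delta$, plus $b_h$ if it is a NACK gap. Then $b_hj+|z|/\Delta$ is at most the total charge between $s_0$ and $s_{j+1}$.

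A gap's charge is known when the gap ends. It is counted by at most $h$ marked slots of that gap, and by at most $h$ marked slots of each later long gap up to the next ACK. Using (7) and $b_h\Delta\ge v$,

$$E\sum_{t\text{ marked}}\Big(b_hj+\frac{|z|}\Delta\Big)\le\frac{3h}{b_h}\Big(b_hEn+\frac{EZ}{\Delta}\Big)\le12T'.$$

In unmarked slots, $\log\varphi_t\ge-1$. Moreover, $2EZ\log S\le4T'(\log S)/S\le2.2T'$. Combining these bounds with (8),

$$\sum_{t<T}E\log\varphi_t\ge T(I-\log6)-(12\log e+2.2)T'-c(\theta)\ge T(I-23)-\frac{20\Gamma_T}{\delta}-c(\theta),$$

where $c(\theta)=(1/q+2h/b_h)\log S$. ∎

## Appendix F: Proof of Lemma 8

If $g\le\delta$, use the null rule. If $h=1$, serve in every slot. Otherwise put

$$u=\min\{v,h/4\},\qquad k=\max\{1,\lfloor u\rfloor\},\qquad L=\log(2+R_h/\delta),\qquad m=\max\Big\{1,\Big\lfloor\frac{u}{kLb_h}\Big\rfloor\Big\}.$$

Note that $u/2\le k\le h/2$. Choose a sign for which $h\pm v\ge1$ and $\sigma_0(h\pm v)\le\delta h$. By convexity if $v\ge1$, and by linearity if $v<1$,

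$$\sigma_0(h\pm j)\le j\delta h/v\qquad(0\le j\le k).\tag{9}$$

**The rule.** Call a slot *fine* if its residue modulo $h$, taken in $[0,h)$, is a multiple of $k$. Call it *coarse* if the residue is a multiple of $mk$.

After a NACK in a coarse slot $t$, request service at $t+h$. After any other NACK, request service at the nearest fine slot strictly beyond $t+h$ in the chosen direction.

Each search thus drifts to a coarse residue and stays there. Its total deviation is at most $mk-1\le u/b_h$. At most $m-1\le2/(Lb_h)$ of its gaps end in a slot that is not coarse.

**Throughput.** NACK gaps have lengths in $[h/2,3h/2]$, where $b_l/l\le2b_h/h$. So searches occur at rate at most $2b_h/h$. By (9), each has total slack at most $\delta h/b_h$. Lemma 2 gives $R'-\omega A'\ge g-2\delta$.

The deviation per unit time is at most $2u/h$. NACK gaps fill a fraction $1-R'$ of the time, and $b_l\ge(b_h/h)(l-|l-h|)$. Equating the rates at which searches begin and end gives $qR'\ge(b_h/h)(1-R'-2u/h)$. Hence

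$$R'\ge R_h(1-2u/h)\ge R_h/2.\tag{10}$$

**The code.** Let $\nu_t$ be the average of three distributions:

- the point mass at 0;
- the uniform law on those $d\in[0,2h)$ for which $t+d$ is coarse;
- the uniform law on those $d\in[0,2h)$ for which $t+d$ is fine.

NACK gaps that end off the coarse grid fill at most a fraction $(2b_h/h)(m-1)(3h/2)\le6/L$ of the time. Therefore

$$H'\le\log3+(1-R')\log\big(2\lceil h/(mk)\rceil\big)+\frac6L\log\big(2\lceil h/k\rceil\big).$$

By (3) and $g\le R_h$, we have $h/k\le2\max\{4,R_h/\delta\}$. So the last term is $O(1)$.

Put $S'=h\min\{1,b_h/u\}$. Since $mk\ge\max\{1,u/(2Lb_h)\}$, we have $h/(mk)\le2LS'$. Also $S'\le h/u$, so $(2u/h)\log^+S'=O(1)$. With (10), this gives

$$H'\le(1-R_h)\log^+S'+\log L+O(1).\tag{11}$$

**Comparing $S'$ with $S$.** Put $\Lambda=b_h/r$. Then $S'\le\max\{4,Sh/\Lambda\}$.

From $\sigma_0(h-1)\ge\sigma_0(h)=0$ we get $g\le Vr\lambda^{h-1}$. From $A_h\ge1/h$ we get $R_h=g+\omega A_h\ge Vb_h/h$. By the AM–GM inequality,

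$$\frac{R_h}{g}\ge\frac1h\sum_{j<h}\lambda^{-j}\ge\lambda^{-(h-1)/2}\ge e^{(h-1)(1-\lambda)/2}.$$

Furthermore, $\Lambda\,(1+(h-1)(1-\lambda))=\Lambda+(h-1)(1-\lambda^h)\ge h$. Since $g>\delta$, it follows that

$$h/\Lambda\le1+2\ln(R_h/g)\le1+2L.$$

So (11) gives $H'\le I+2\log L+O(1)$. Finally, $L\le\log(2+2R'/\delta)$ by (10). ∎

## Appendix G: Proof of Proposition 3

**Part (i).** For $n\ge1$, let the grid consist of the slots whose residue modulo $n$, taken in $[0,n)$, is a multiple of $\lceil n/K\rceil$. There are at most $K$ such residues.

After a NACK in slot $t$, the rule $P_n$ requests service in the first grid slot at or after $t+n$. In any slot, the countdown is either 0 or points to one of the next $K+1$ grid slots. A uniform code therefore has rate at most $\log(K+2)$.

Fix $\theta$ and $m\ge1$, and take the price $\omega=W_m$. Then $\sigma_0(m)=\sigma_0(m+1)=0$. This gives $g=Vb(1-\lambda)\lambda^m$ and, for $m\ge2$,

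$$\omega=Vb\big[1-\lambda^m-m(1-\lambda)\lambda^m\big]\ge Vb\binom{m+1}{3}(1-\lambda)^3\lambda^{m-2}.$$

The inequality holds because the bracket is the probability that a Binomial$(m+1,1-\lambda)$ variable is at least 2, which exceeds the probability that it equals 3. For $k\ge0$, we also have

$$\sigma_0(m+k)=Vb\lambda^m\big[k(1-\lambda)-1+\lambda^k\big]\le Vb\lambda^m\binom k2(1-\lambda)^2 .$$

Since $q\le1-\lambda$ and $\omega\le1$, it follows for $m\ge2$ that

$$q\,\sigma_0(m+k)\le\binom k2\Big/\binom{m+1}3.\tag{12}$$

Under $P_m$ or $P_{m+1}$, only the first gap of a search can have positive slack. Its length is $m+k$ with $0\le k\le1+\lfloor m/K\rfloor$. If $m<K$, the slack is zero. If $m\ge K$, then $\binom k2\le m^2/K^2$, and the right side of (12) is at most

$$\frac{6m}{K^2(m^2-1)}\le\binom{K+1}{3}^{-1}=:\beta.$$

Searches begin at rate $qR'$, where $R'$ is the throughput of the rule. By Lemma 2, both $P_m$ and $P_{m+1}$ satisfy

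$$(1+\beta)R'\ge g(\theta,W_m)+W_mA'.\tag{13}$$

Now suppose that the assignment of Lemma 1(ii) gives the user a finite period $l$. The service rate of $P_n$ equals 1 at $n=1$ and tends to 0 as $n\to\infty$. So some mixture of two consecutive rules $P_m$ and $P_{m+1}$ has service rate exactly $A_l$. By (13), its throughput satisfies

$$(1+\beta)R'\ge g(\theta,W_m)+W_mA_l\ge R_l.$$

Give users of infinite period the null rule. The mean service rate is $\alpha$, and the mean throughput is at least $R^*/(1+\beta)=(1-\varepsilon_K)R^*$. Lemma 5 proves the first claim.

For the second claim, take $K+2=\lfloor4\varepsilon^{-1/3}\rfloor\ge4$. Then $1/\varepsilon\le(K+3)^3/64\le1+\binom{K+1}3$.

**Part (ii).** Put $h=\lfloor\varepsilon^{-1/3}\rfloor$. By enlarging $c_1$, we may assume $h>72$. Take

$$\lambda=e^{-1/h},\qquad b=1/h,\qquad\alpha=A_h .$$

Set $g=Vb/(eh)$ and $\omega=Vb(1-2/e)$, with $V$ determined by $\omega+g+qV=1$. Then

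$$\omega+gl-Vb_l=gh\,\psi\Big(\frac{l-h}{h}\Big),\qquad\psi(y)=e^{-y}-1+y .$$

This is nonnegative and vanishes only at $l=h$. By the algebraic identity in (1), $g$ and $h$ are therefore the optimal value and period at price $\omega$. Hence $G(\omega)=0$ and $R^*=R_h<R_1=1/h$, so that $\delta=\varepsilon R^*<h^{-4}$.

Since $qh\le1$, the equation for $V$ gives $Vb\ge1/2$, and so $g\ge1/(6h)$. Using $\psi(y)\ge y^2/3$ for $|y|\le1$, we get

$$\sigma_0(h\pm1)\ge\frac1{18h^2}.$$

Thus $v\le18/h$. Also $b_h\ge1/(2h)$ and $b_h/r\ge h/2$, so $S\ge h/72$. Therefore

$$J(\varepsilon)\ge(1-1/h)\log(h/72)=\tfrac13\log(1/\varepsilon)-O(1),$$

and Proposition 2 gives the single-class claim.

Finally, add a second class of small proportion $\gamma$ and vary $\alpha$ slightly. Both $R^*=\min_{\omega'}\big[\omega'\alpha+\int g(\theta,\omega')\,d\mu\big]$ and $G(\omega)$ change continuously. So the strict inequalities $G(\omega)<\delta<h^{-4}$ persist, and the bound on $J(\varepsilon)$ is only multiplied by $1-\gamma$. Taking $\gamma\le1/h$ completes the proof. ∎
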